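# A SHORT PROOF OF STRONG CONVERGENCE OF A SELF-ADAPTIVE INERTIAL ALGORITHM FOR BILEVEL EQUILIBRIUM PROBLEMS WITH STRONGLY MONOTONE UPPER LEVEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the strong convergence theorem of Ayuba, Mbah, Ogbuisi and Akuchu for their inertial extragradient algorithm in real Hilbert spaces. As in their work, the bifunctions satisfy the usual convexity and semicontinuity conditions. The lower level is solvable, pseudomonotone and of Lipschitz type, and the upper level is strongly monotone with a Lipschitz diagonal subdifferential. The inertial factors are bounded by a constant less than $1/3$, and the relaxation is at most $1/2$. The descent parameters $\alpha_k$ vanish but are not summable, and the anchoring weights are $o(\alpha_k)$. We show that an extragradient step followed by a descent step contracts the squared distance to the solution up to an error $o(\alpha_k)$, whatever points it is applied to. One energy inequality then gives convergence. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no division into cases.

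**Keywords.** Bilevel equilibrium problem; Extragradient method; Inertia; Hybrid steepest descent; Strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 65K15, 90C33.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f_1,f_2:H\times H\to\mathbb R$ vanish on the diagonal. The lower-level equilibrium problem, in the sense of Blum and Oettli [4], has the solution set

$$\Gamma=\{p\in C:\ f_2(p,y)\ge0\ \ \forall y\in C\}, \tag{1.1}$$

which we assume to be nonempty. The bilevel equilibrium problem (BEP) asks for a point

$$\bar x\in\Gamma\quad\text{with}\quad f_1(\bar x,y)\ge 0\quad\forall y\in\Gamma. \tag{1.2}$$

Yuying et al. [15] solved (1.2) by following an extragradient step for $f_2$ (see [11]) with a step of hybrid steepest descent type for $f_1$ (see [13]). Jolaoso et al. [6] added self-adaptive step sizes and inertia. Their inertial factor is adjusted during the run so that the inertial displacement is negligible compared with the descent parameter.

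Recently, Ayuba et al. [3] used the anchored inertial step of Shehu et al. [10], which needs no such adjustment, and obtained strong convergence [3, Theorem 3.6]. Their proof, the only one of this theorem known to us, has more than seventy numbered displays and quotes four outside lemmas. It first bounds the iterates. Following Maingé [8], it then distinguishes whether or not an energy is eventually decreasing. In each case it shows that a chain of residuals tends to zero and identifies weak cluster points.

We prove the same theorem by treating the bilevel structure and the inertia separately. The contributions are as follows.

- Weak compactness is used once, in a one-step estimate (Lemma 3.4) that does not involve the inertia. This estimate replaces the boundedness proof, the chain of residual estimates and both cases.
- The inertia and the anchor are handled together, by evaluating one affine function at three points.
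- The conditions A2, A5 and A10 of [3] are not used. Neither are the upper bound on the parameter $\gamma$, the monotonicity of $\{\alpha_k\}$ and $\{\sigma_k\}$, or the inequality linking $\sigma_{k+1}$ to $\sigma_k$. Remark 3.6 also removes the monotonicity of the inertial factors.

Several ingredients are known, and we reprove them so that no work is hidden. Lemma 3.2 uses Minty's classical argument. Lemma 3.3 is the extragradient estimate of [11], with a step-size rule of the type in [7], as in [3]. The energy is a variant of that of Alvarez and Attouch [1], and another variant appears in [3]. The closest model for our use of it is Maulén, Fierro and Peypouquet [9, Proposition 8], who treat exact quasi-contractions without an anchor. Their result does not apply directly, because the descent step generally moves $\bar x$. The final scalar argument is a form of Xu's lemma [12].

In Lemma 3.4 we keep the residual, divided by the descent parameter, inside the error term. We recall this device from work on Halpern-type methods for split problems, such as [14], and do not claim it. A related balance between the two levels appears in [5, Lemma 2.4]. The point here is that strong monotonicity lets us apply the device to a single step, before anything is known about the iterates.

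## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. For positive numbers $h_k$, the notation $A_k\le B_k+o(h_k)$ means that, for every $\varepsilon>0$, we have $A_k\le B_k+\varepsilon h_k$ for all large $k$. We use the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

The next two facts are classical.

**Lemma 2.1.** *Let $\phi:H\to\mathbb R$ be convex and lower semicontinuous, let $u\in H$, and let $y$ be the unique minimizer over $C$ of $\Phi=\phi+\frac12\|\cdot-u\|^2$. Then $\Phi(y)+\frac12\|x-y\|^2\le\Phi(x)$ for all $x\in C$.*

*Proof.* For $0<t<1$, convexity and (2.1) give

$$\Phi(y)\le\Phi((1-t)y+tx)\le(1-t)\Phi(y)+t\Phi(x)-\tfrac12t(1-t)\|x-y\|^2.$$

Subtract $(1-t)\Phi(y)$, divide by $t$ and let $t\to0$. $\square$

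**Lemma 2.2.** *Let $K\subset H$ be nonempty, closed and convex. Let $F:H\to H$ be $L$-Lipschitz and satisfy $\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$, where $L,\beta>0$. Then some $\bar x\in K$ satisfies $\langle F\bar x,q-\bar x\rangle\ge0$ for all $q\in K$.*

*Proof.* For $s=\beta/L^2$ we have $\|x-y-s(Fx-Fy)\|^2\le(1-\beta^2/L^2)\|x-y\|^2$. Hence $P_K(I-sF)$ is a contraction, where $P_K$ is the metric projection. Its fixed point has the required property. $\square$

## 3. MAIN RESULTS

We need only the following part of the hypotheses of [3], whose labels we keep.

**Conditions A**

- **A1** For each $x$, the function $f_1(x,\cdot)$ is convex, weakly lower semicontinuous and subdifferentiable.
- **A3** There is $\beta>0$ with $f_1(x,y)+f_1(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in H$.
- **A4** There is $L>0$ with $\|w-v\|\le L\|x-y\|$ whenever $w\in\partial_2f_1(x,x)$ and $v\in\partial_2f_1(y,y)$.
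- **A6** For each $x$, the function $f_2(x,\cdot)$ is convex and weakly lower semicontinuous.
- **A7** For each $y$, the function $f_2(\cdot,y)$ is weakly upper semicontinuous.
- **A8** $f_2(x,p)\le0$ for all $x\in C$ and $p\in\Gamma$.
- **A9** There are $L_1,L_2>0$ such that, for all $x,y,z\in H$,
$$f_2(x,z)-f_2(x,y)-f_2(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2.$$

**Conditions B**

- **B1** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
- **B2** $0\le\vartheta_k\le\vartheta_{k+1}\le\vartheta<\frac13$.
- **B3** $\sigma_k\in[0,1)$ and $\sigma_k/\alpha_k\to0$.

The roles of $f_1$ and $f_2$ are those in the conditions, algorithm and proof of [3], although its first two displays interchange them. The constant in A4 is independent of $x$ and $y$, which is how it is used there. The assumption $\Gamma\neq\emptyset$ is implicit in the statement of [3, Theorem 3.6].

**Algorithm 3.1** ([3], with any $\gamma>0$ allowed).

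*Initialization.* Fix $x_0,x_1\in H$, $\mu\in(0,1)$, $\tau\in(0,\frac12]$, $\gamma>0$, $\lambda_1>0$ and a summable sequence $\psi_k\ge0$. For $k\ge1$, carry out the following steps.

*Step 1.* $u_k=\sigma_kx_0+(1-\sigma_k)x_k+\vartheta_k(x_k-x_{k-1})$.

*Step 2.* $y_k=\operatorname{argmin}_{y\in C}\{\lambda_kf_2(u_k,y)+\frac12\|y-u_k\|^2\}$.

*Step 3.* $z_k=\operatorname{argmin}_{y\in C}\{\lambda_kf_2(y_k,y)+\frac12\|y-u_k\|^2\}$.

*Step 4.* With $w_k\in\partial_2f_1(z_k,z_k)$, put $v_k=z_k-\gamma\alpha_kw_k$ and $x_{k+1}=(1-\tau)u_k+\tau v_k$.

*Update.* Put

$$r_k=\|u_k-y_k\|^2+\|z_k-y_k\|^2,\qquad \chi_k=f_2(u_k,z_k)-f_2(u_k,y_k)-f_2(y_k,z_k),$$

$$\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\mu r_k}{2\chi_k},\ \lambda_k+\psi_k\right\}&\text{if }\chi_k>0,\\[2mm] \lambda_k+\psi_k&\text{otherwise.}\end{cases} \tag{3.1}$$

Conditions A and B are in force in the three lemmas below. The first shows that the solution named in the theorem exists.

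**Lemma 3.2.** *For each $x$, the set $\partial_2f_1(x,x)$ has a single element $Fx$, and $F$ is $L$-Lipschitz and $\beta$-strongly monotone. Problem (1.2) has a unique solution $\bar x$, and*

$$\langle F\bar x,q-\bar x\rangle\ge0\quad\forall q\in\Gamma. \tag{3.2}$$

*Proof.* By A1 and A4, $F$ is well defined and $L$-Lipschitz. Add the inequality $\langle Fx,y-x\rangle\le f_1(x,y)$ to the one with $x$ and $y$ exchanged. Then A3 gives strong monotonicity.

The set $\Gamma$ is closed by A7. To see that it is convex, let $p$ be a convex combination of points of $\Gamma$. By A6 and A8, $f_2(\cdot,p)\le0$ on $C$. For $y\in C$, $0<t<1$ and $p_t=(1-t)p+ty$, we therefore have

$$0=f_2(p_t,p_t)\le(1-t)f_2(p_t,p)+tf_2(p_t,y)\le tf_2(p_t,y).$$

Divide by $t$ and let $t\to0$. Then A7 gives $f_2(p,y)\ge0$, so $p\in\Gamma$.

Lemma 2.2 now yields $\bar x\in\Gamma$ satisfying (3.2). It solves (1.2) because $f_1(\bar x,q)\ge\langle F\bar x,q-\bar x\rangle$. Any solution $p$ satisfies $0\le f_1(p,\bar x)+f_1(\bar x,p)\le-\beta\|p-\bar x\|^2$, so $p=\bar x$. $\square$

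**Lemma 3.3.** *Let $\kappa=(1-\mu)/2$. For all large $k$,*

$$\|z_k-x\|^2+\kappa r_k\le\|u_k-x\|^2+2\lambda_kf_2(y_k,x)\quad\forall x\in C. \tag{3.3}$$

*Moreover, if $r_k\to0$ and $z_k\rightharpoonup q$ along a subsequence, then $q\in\Gamma$.*

*Proof.* By A9, $\chi_k\le Mr_k$ with $M=\max\{L_1,L_2\}$. Hence (3.1) gives $\lambda_k\ge\min\{\lambda_1,\mu/(2M)\}$ by induction. Also, $\lambda_k+\sum_{j\ge k}\psi_j$ is nonincreasing. So $\{\lambda_k\}$ has a positive limit.

Apply Lemma 2.1 to Step 2 with test point $z_k$, and to Step 3 with test point $x$:

$$\begin{aligned}2\lambda_kf_2(u_k,y_k)+r_k&\le2\lambda_kf_2(u_k,z_k)+\|z_k-u_k\|^2,\\ 2\lambda_kf_2(y_k,z_k)+\|z_k-u_k\|^2+\|z_k-x\|^2&\le2\lambda_kf_2(y_k,x)+\|u_k-x\|^2.\end{aligned}$$

Their sum is (3.3) with $r_k-2\lambda_k\chi_k$ in place of $\kappa r_k$. By (3.1), $2\lambda_{k+1}\chi_k\le\mu r_k$. Thus $r_k-2\lambda_k\chi_k\ge(1-\mu\lambda_k/\lambda_{k+1})r_k\ge\kappa r_k$ for large $k$, which proves (3.3).

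Along a subsequence as in the statement, $z_k$ is bounded, $u_k-z_k\to0$ and $y_k\rightharpoonup q\in C$. For each $x\in C$ it follows that $\|z_k-x\|^2-\|u_k-x\|^2\to0$. Then A7 and (3.3) give $f_2(q,x)\ge\limsup f_2(y_k,x)\ge0$. $\square$

The conditions and the algorithm are invariant under translations of $H$. **From now on we place the origin at $\bar x$.** Put $g=F(0)$ and $h_k=\gamma\alpha_k$.

The next lemma is the key step. Its proof does not use Step 1, so it holds for an arbitrary sequence $\{u_k\}$, bounded or not.

**Lemma 3.4.** $\ \|v_k\|^2\le(1-\beta h_k)\|u_k\|^2+o(h_k)$.

*Proof.* Take $k$ so large that (3.3) holds, $\beta h_k\le\frac12$ and $2L^2h_k\le\frac\beta2$. By A8 and (3.3) with $x=0$, we have $\|z_k\|^2\le\|u_k\|^2-\kappa r_k$. By Lemma 3.2,

$$\langle Fz_k,z_k\rangle\ge\beta\|z_k\|^2+\langle g,z_k\rangle,\qquad\|Fz_k\|^2\le2L^2\|z_k\|^2+2\|g\|^2.$$

Expanding $\|v_k\|^2=\|z_k-h_kFz_k\|^2$, we obtain

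$$\begin{aligned}\|v_k\|^2&\le\left(1-\tfrac32\beta h_k\right)\|z_k\|^2-2h_k\langle g,z_k\rangle+2h_k^2\|g\|^2\\ &\le(1-\beta h_k)\|u_k\|^2-\tfrac\kappa2r_k-\tfrac\beta2h_k\|z_k\|^2-2h_k\langle g,z_k\rangle+2h_k^2\|g\|^2.\end{aligned}$$

If the lemma fails, there is therefore an $\varepsilon>0$ such that, along a subsequence,

$$\varepsilon+\frac\beta2\|z_k\|^2+\frac{\kappa r_k}{2h_k}\le-2\langle g,z_k\rangle+2h_k\|g\|^2. \tag{3.4}$$

The left side grows quadratically in $\|z_k\|$ and the right side at most linearly, so $z_k$ is bounded along this subsequence. The right side is then bounded, so $r_k=O(h_k)\to0$ along it. Pass to a further subsequence with $z_k\rightharpoonup q$. By Lemma 3.3, $q\in\Gamma$. Now (3.4) and (3.2) give $\varepsilon\le-2\langle g,q\rangle\le0$, a contradiction. $\square$

**Theorem 3.5.** *Suppose that $\Gamma\ne\emptyset$ and that Conditions A and B hold. Then the iterates $x_k$ of Algorithm 3.1 converge in norm to the unique solution $\bar x$ of (1.2).*

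*Proof.* Recall that $\bar x=0$. Put

$$a_k=\tau\beta h_k,\qquad\varphi_k=\|x_k\|^2,\qquad d_k=\|x_k-x_{k-1}\|^2.$$

Then $a_k\to0$, $\sum_ka_k=\infty$ and $\sigma_k/a_k\to0$.

Since $\tau\le\frac12$, we have $\|x_{k+1}-u_k\|^2=\tau^2\|u_k-v_k\|^2\le\tau(1-\tau)\|u_k-v_k\|^2$. So (2.1) and Lemma 3.4 give

$$\varphi_{k+1}+\|x_{k+1}-u_k\|^2\le(1-\tau)\|u_k\|^2+\tau\|v_k\|^2\le(1-a_k)\|u_k\|^2+o(a_k).$$

Multiplying by $1+a_k$ and using $1-a_k^2\le1\le1+a_k$, we get

$$(1+a_k)\varphi_{k+1}\le\ell_k(u_k)+o(a_k),\qquad\text{where }\ \ell_k(u)=\|u\|^2-\|x_{k+1}-u\|^2. \tag{3.5}$$

The function $\ell_k(u)=2\langle u,x_{k+1}\rangle-\varphi_{k+1}$ is affine. Hence Step 1 gives

$$\ell_k(u_k)=\sigma_k\ell_k(x_0)+(1+\vartheta_k-\sigma_k)\ell_k(x_k)-\vartheta_k\ell_k(x_{k-1}),$$

and the three values satisfy

$$\ell_k(x_0)\le\varphi_0,\qquad\ell_k(x_k)=\varphi_k-d_{k+1},\qquad\ell_k(x_{k-1})\ge\varphi_{k-1}-2d_k-2d_{k+1}.$$

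Substitute these into (3.5), discard $-\sigma_k\varphi_k\le0$, and absorb $\sigma_k\varphi_0$ into $o(a_k)$:

$$(1+a_k)\varphi_{k+1}-\vartheta_k\varphi_k+(1-\vartheta_k-\sigma_k)d_{k+1}\le\varphi_k-\vartheta_k\varphi_{k-1}+2\vartheta_kd_k+o(a_k). \tag{3.6}$$

Define

$$E_k=\varphi_k-\vartheta_k\varphi_{k-1}+\tfrac23d_k.$$

Since $\varphi_{k-1}\le2\varphi_k+2d_k$ and $\vartheta_k\le\frac13$, we have $E_k\ge\frac13\varphi_k$. By B2, we also have $2\vartheta_k\le\frac23$, $\vartheta_k\le(1+a_k)\vartheta_{k+1}$, and $1-\vartheta_k-\sigma_k\ge\frac23(1+a_k)$ for large $k$. Therefore (3.6) implies

$$(1+a_k)E_{k+1}\le E_k+o(a_k). \tag{3.7}$$

Let $\varepsilon>0$. By (3.7), there is $N$ such that $(1+a_k)(E_{k+1}-\varepsilon)\le E_k-\varepsilon$ for all $k\ge N$. Since $\sum_ka_k=\infty$,

$$E_{k+1}-\varepsilon\le\frac{E_N-\varepsilon}{\prod_{j=N}^k(1+a_j)}\longrightarrow0.$$

Hence $\limsup\varphi_k\le3\limsup E_k\le3\varepsilon$. As $\varepsilon$ is arbitrary, $x_k\to0=\bar x$. $\square$

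The hypotheses of [3, Theorem 3.6] imply those of Theorem 3.5, so that theorem is proved in full. The following extension is not needed for it.

**Remark 3.6.** Theorem 3.5 remains true if B2 is weakened to $0\le\vartheta_k\le\vartheta<\frac13$. Indeed, (3.6) was obtained without monotonicity. We use the weights of Attouch and Cabot [2]:

$$s_k=\sum_{j\ge k}\prod_{i=k}^j\vartheta_i\le\frac{\vartheta}{1-\vartheta}<\frac12,\qquad t_k=1+s_k.$$

They satisfy $s_k=\vartheta_kt_{k+1}$ and $s_k\le\frac13t_k$. Put

$$E_k'=t_k\varphi_k-s_k\varphi_{k-1}+2s_kd_k\ \ge\ (1-s_k)\varphi_k\ \ge\ \tfrac12\varphi_k.$$

Multiplying (3.6) by $t_{k+1}$ and rearranging gives

$$(1+a_k)t_{k+1}\varphi_{k+1}-s_{k+1}\varphi_k+t_{k+1}(1-\vartheta_k-\sigma_k)d_{k+1}\le E_k'+o(a_k).$$

For large $k$, the coefficient of $d_{k+1}$ is at least $\frac23(1+a_k)t_{k+1}\ge2(1+a_k)s_{k+1}$. The left side is then at least $(1+a_k)E'_{k+1}$. Thus (3.7) holds for $E'_k$, and the proof ends as before.

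## 4. CONCLUSION

When $\Gamma\neq\emptyset$ and Conditions A and B hold, the strong convergence of Algorithm 3.1 comes down to two inequalities. Lemma 3.4 contains everything that depends on the bifunctions, and (3.7) contains everything that depends on the inertia and the anchor. Boundedness and asymptotic regularity of the iterates follow from the theorem and play no part in its proof. The iteration itself is unchanged, so we refer to [3, Section 4] for numerical examples.
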